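# On the removal of all parasitic local minima of regular nonlinear least-squares problems by an almost isometric change of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size × curvature conditions guarantee that a least-squares functional has a single local minimum, but only when the size of the attainable set times its curvature is below a small threshold. We show that the threshold disappears if one fixed map is applied to both the data and the model output. The attainable set is assumed to be a compact connected region of a submanifold of $\mathbb R^d$, with positive reach and no cusps; its size and topology are arbitrary. The map almost preserves lengths near this set. For all data close enough to the set, the new functional has exactly one local minimum, and all its other stationary points are strict saddles. For a given bound on the sharpness of corners, the number of new data and the inverse of the relative noise level tolerated are polynomial in $d$ and in size × curvature. Conversely, uniqueness of local minima bounds size × curvature by a constant times the cube of that inverse noise level. The map is shown to exist, but not to be cheap to evaluate.

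## 1. Introduction

Let

- $E$ be a finite-dimensional parameter space,
- $F$ a Hilbert space of data,
- $C$ a compact connected subset of $E$,
- $\phi$ an injective $C^2$ mapping of $C$ into $F$, with injective derivative.

For $z\in F$, we are interested in the problem

$$\text{minimise } J(x)=\|\phi(x)-z\|^2 \text{ over } C, \tag{1.1}$$

and in the following property, which Chavent (1988) set as a goal:

$$\text{there is } \gamma>0 \text{ such that } J \text{ has only one local minimum whenever } \operatorname{dist}(z,\phi(C))<\gamma. \tag{1.2}$$

This property depends only on the attainable set $D=\phi(C)$. When it fails, Chavent's advice is to shrink $C$ or to change $\phi$ by acquiring more data. Our aim is to show that, if $D$ is regular, neither a smaller set nor a new experiment is needed.

*What can be changed instead?* We allow a map $\psi$ on the data space, chosen before $z$ is known, and replace $J$ by

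$$J_\psi(x)=|\psi(\phi(x))-\psi(z)|^2. \tag{1.3}$$

**Example 1.** Take $C=[0,X]$ and $\phi(x)=(\cos x,\sin x)$, with $\pi<X<2\pi$. For $z=\phi(0)$, the end point $X$ is a parasitic local minimum. A map which unrolls the arc removes it.

**Example 2.** Let $x$ be the position of a source in a region with obstacles, or the configuration of a mechanism. Then $D$ is in general not contractible, and cannot be unrolled.

*Why not take $\psi=\phi^{-1}$?* This works for convex $C$, but distorts lengths as badly as $\phi$ does. In example 2 it need not work at all, because the Euclidean distance on $C$ may have local minima of its own, for instance behind a U-shaped obstacle. We want a map which bends $D$ almost without stretching it, has few components, and gives a value of $\gamma$ which is not exponentially small.

*For which sets is this possible?* Let $D$ be a compact connected subset of an $n$-dimensional $C^2$ submanifold $M$ of $\mathbb R^d$. Write $M_y$ for the tangent space of $M$ at $y$, $\operatorname{Tan}(y)$ for the tangent cone of $D$, and $\partial D$ for the boundary of $D$ in $M$. For $\tau>0$ and $\varrho\ge1$, we call $D$ *$(\tau,\varrho)$-regular* if, for every $y\in D$:

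- **(H1)** $\operatorname{dist}(w-y,\operatorname{Tan}(y))\le |w-y|^2/2\tau$ for all $w\in D$;
- **(H2)** $\operatorname{dist}(y+\xi,M)\le|\xi|^2/2\tau$ for all $\xi\in M_y$ with $|\xi|\le\tau$;
- **(H3)** for $0<r\le\tau$ there is $w\in D$ with $|w-y|\le r$ and $M\cap B(w,r/\varrho)\subset D$.

Condition (H1) says that $D$ has reach at least $\tau$: points at distance less than $\tau$ have a unique projection on $D$ (Federer 1959, theorem 4.18). Condition (H2) bounds the curvature of $M$, and (H3) excludes cusps. Compact connected manifolds without boundary are regular with $\varrho=1$. Convex bodies and compact connected manifolds with corners are also regular for some $\tau,\varrho$.

Let $L$ be the geodesic diameter of $D$, so that $L/\tau$ is the size × curvature product. By a *strict saddle* we mean a stationary point in $D\setminus\partial D$ where the Hessian along $M$ has a negative eigenvalue.

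**Theorem 1.** *For each $\varrho\ge1$ there is an exponent $c$ with the following property. Let $D\subset\mathbb R^d$ be $(\tau,\varrho)$-regular, and set*

$$P=2+d+L/\tau,\qquad \gamma=\tau P^{-c}.$$

*Then there are $N\le P^c$ and a polynomial map $\psi:\mathbb R^d\to\mathbb R^N$, injective on $D$, such that:*

*(i) $\operatorname{diam}\psi(D)\le\tau$, and $(1-1/P)|\xi|\le|\psi'(y)\xi|\le(1+1/P)|\xi|$ for all $\xi\in\mathbb R^d$ whenever $\operatorname{dist}(y,D)\le\gamma$;*

*(ii) if $x\in D$, $\zeta\in\mathbb R^N$ and $|\zeta-\psi(x)|<2\gamma$, then $y\mapsto|\psi(y)-\zeta|^2$ has exactly one local minimum $\hat y$ on $D$. It satisfies $|\hat y-x|\le3|\zeta-\psi(x)|$, and all other stationary points are strict saddles.*

By (i), part (ii) applies to $\zeta=\psi(z)$ for every $z$ within distance $\gamma$ of $D$.

**Corollary.** *If $C$ is regular and $\phi$ is as above, there is a polynomial map $\psi$, depending on finitely many linear measurements of the data, such that $J_\psi$ has property (1.2).*

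In the other direction, (1.2) itself limits size × curvature.

**Theorem 2.** *Let $D\subset\mathbb R^N$ be compact, of Euclidean diameter $\Delta$, and let $0<\gamma\le\Delta$. Suppose that $y\mapsto|y-\zeta|^2$ has only one local minimum on $D$ whenever $\operatorname{dist}(\zeta,D)<\gamma$. Then $D$ has reach at least $\gamma$, and its geodesic diameter satisfies $L/\gamma\le4(\Delta/\gamma)^3$.*

We end this introduction with earlier work. Chavent (1988) obtained uniqueness of the local minima lying below a certain level. The later theory of strictly quasiconvex sets (Chavent 1991, 2009) gives (1.2), for instance when $C$ is convex and the images of segments have length × curvature at most $\pi/2$. By example 1, no condition on this product alone can go beyond $\pi$. Conditions which exclude saddles as well as parasitic minima constrain the topology strongly; see Boumal *et al* (2026) for the Polyak–Łojasiewicz condition. Other approaches add unknowns (Crane and Roosta 2021) or use the structure of a particular equation (Harrach 2023).

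For one target point, functions with a single minimum on a manifold with boundary were constructed by Koditschek and Rimon (1990). Here all targets must be served at once, by a function which is a squared Euclidean distance. The analogue for finite graphs is the greedy embedding (Papadimitriou and Ratajczak 2005), and we borrow from Maymounkov (2006) and Kleinberg (2007) the idea of routing along a spanning tree. We also use the random shifts of Miller *et al* (2013), and random projections in the manner of Baraniuk and Wakin (2009).

Sections 2–6 prove theorem 1 and the corollary. Section 7 proves theorem 2 and shows that polynomial losses cannot be avoided. From now on, $x$ and $y$ denote points of the data space.

## 2. What must a stationary point satisfy?

We rescale lengths so that $\tau$ is a large constant, depending only on $\varrho$ and fixed after all other constants. In sections 2–6 we put $P=d+L+\tau$. This lies between the $P$ of theorem 1 and $\tau$ times that number, so the change only affects the final exponent.

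The constants $K$ and $c$, and those implied by $O(\cdot)$, depend on $\varrho$ but not on $\tau$. Since $P\ge\tau$, we may assume that $P$ exceeds any of them. A number is *moderate* if it is at most $P^c$. Derivatives are measured in operator norm, and $\Omega$ is the set of points within distance 1 of $D$.

Let $\Pi_y$ be the orthogonal projection on $M_y$, and $\operatorname{Nor}(y)$ the polar cone of $\operatorname{Tan}(y)$. By (H1),

$$\langle\nu,w-y\rangle\le|\nu|\,|w-y|^2/2\tau\qquad\forall\nu\in\operatorname{Nor}(y),\ \forall w\in D. \tag{2.1}$$

A point $y\in D$ is *stationary* for $f$ if $-\nabla f(y)\in\operatorname{Nor}(y)$. Local minima are stationary, and are not strict saddles.

If $y\in\partial D$ is stationary, then

$$\langle\nabla f(y),\nu\rangle\le0\quad\text{for some unit vector }\nu\in\operatorname{Nor}(y)\cap M_y. \tag{2.2}$$

Indeed, one can take the direction of $-\Pi_y\nabla f(y)$ if this vector is not zero. Otherwise any unit vector of $\operatorname{Nor}(y)\cap M_y$ will do. To find one, take $y_j\in M\setminus D$ tending to $y$, with projections $w_j$ on $D$. A limit direction of $y_j-w_j$ belongs to $M_y$ and satisfies (2.1), hence belongs to $\operatorname{Nor}(y)$.

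If $y\notin\partial D$ is stationary, then $\Pi_y\nabla f(y)=0$. By (H2), the normal curvatures of $M$ at $y$ are at most $1/\tau$. So $y$ is a strict saddle as soon as

$$\nabla^2f(y)(\xi,\xi)+|\nabla f(y)|/\tau<0\quad\text{for some unit vector }\xi\in M_y. \tag{2.3}$$

Negative second derivatives will come from the soft minimum of finitely many functions,

$$f=\operatorname{smin}_\beta\{f_i\}=-\beta^{-1}\log\sum_i e^{-\beta f_i}.$$

With $m$ terms, it lies between $\min f_i-\beta^{-1}\log m$ and $\min f_i$. For the probability weights $\pi_i=e^{-\beta(f_i-f)}$,

$$\nabla f=\sum\pi_i\nabla f_i,\qquad \nabla^2f=\sum\pi_i\nabla^2f_i-\beta\sum\pi_i(\nabla f_i-\nabla f)^{\otimes2}. \tag{2.4}$$

Higher derivatives are likewise polynomials in $\beta$ and in $\pi$-averages of products of derivatives of the $f_i$.

**Deletion rule.** Suppose that $m$, and the first three derivatives of the $f_i$, are bounded by $\exp(P^c)$, and that $1/g$ is moderate. At a given point, the terms exceeding the minimum by more than $g$ have total weight at most $me^{-\beta g}$. So, for a large enough moderate $\beta$, deleting any of them changes $f$ and its first three derivatives at that point by less than $e^{-P}$.

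## 3. How to choose a tree of paths in $D$

We need a tree which passes near every point of $D$, has bounded degree, and does not come close to itself. The constants must not depend on the dimension.

### 3.1. A first tree

Fix a root $o\in D$ and let $V_0=\{o\}$. Let $V_j\supset V_{j-1}$ be a maximal 1-separated subset of $\{y\in D:\operatorname{dist}(y,V_{j-1})\le1.2\}$. Join each new point to a point of $V_{j-1}$ at distance at most 1.2.

By induction, all points at geodesic distance at most $j/5$ from $o$ are within distance 1 of $V_j$. After at most $5L+1$ steps we obtain a tree whose vertex set $V$ is within distance 1 of every point of $D$. It has at most $(2L+1)^d$ vertices.

For $y\in D$, the vertices in $B(y,10)$ have $\frac12$-separated projections on $M_y$, by (H1). Hence

$$\#(V\cap B(y,10))\le41^n. \tag{3.1}$$

Put $\sigma=1/(80\varrho)$. By (H3), for each $v\in V$ there is $\bar v\in D$ with $|\bar v-v|\le1/20$ and $M\cap B(\bar v,4\sigma)\subset D$.

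### 3.2. How to bound the degree and separate the edges

*The case $n\le2$.* The degree is bounded by (3.1). Let $[a,b]$ and $[a',b']$ be edges without a common vertex, and put $p=(1-s)a+sb$ and $p'=(1-s')a'+s'b'$. Then $|p-p'|^2$ is a weighted mean of the four squared distances between their ends, minus

$$s(1-s)|a-b|^2+s'(1-s')|a'-b'|^2.$$

So $|p-p'|^2\ge0.28$. We move each $v$ to $\bar v$, which leaves such edges at distance at least 0.4.

*The case $n\ge3$.* Arrange the children of each vertex in a balanced binary tree, and keep only the edge from that vertex to the top of this binary tree. Degrees are now at most 4 and edge lengths at most 2.4. By (3.1), the depth is at most $Kn(L+1)$.

We next move the vertices one at a time, parents first, placing $v$ in the disc $\bar v+\{\xi\in M_{\bar v}:|\xi|\le\sigma\}$. Among the vertices and edges already placed, we maintain two conditions:

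- a vertex is at distance at least $\delta_1$ from every edge not incident to it;
- edges without a common vertex are at distance at least $\delta_2$.

Choose the new position uniformly in its disc, and let $p$ be the position of its parent. The $r$-neighbourhood of a segment of length at most 3 is covered by $K/r$ balls of radius $2r$ when $r\le1$. So the new vertex falls in it with probability at most $(Kr)^{n-1}$.

Suppose that $|q-p|\ge a$ and that the new edge passes within distance $r\le a/2$ of $q$. Then the new vertex is within distance $6r/a$ of the segment of length 3 issued from $p$ towards $q$. This has probability at most $(Kr/a)^{n-1}$.

We apply the last bound to the old vertices other than $p$, with $a=0.8$. We also apply it, with $a=\delta_1$, to points spaced by $\delta_2$ on the old edges not incident to $p$. By (3.1), the probability of violating a condition is at most

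$$41^n\left[2(K\delta_1)^{n-1}+K\delta_2^{-1}(K\delta_2/\delta_1)^{n-1}\right].$$

Since $n-2\ge n/3$, we can choose $\delta_1$ and then $\delta_2$, independently of $n$, so that this is less than 1. All vertices can therefore be placed. Finally, (H2) allows us to move each of them onto $M$ by at most $1/\tau$.

In both cases, every vertex has moved by at most 0.1 and every edge has length at most 3. There is a constant $\delta\in(0,1)$ such that edges without a common vertex are more than $\delta$ apart, and every vertex $v$ satisfies $v\in M$ and $M\cap B(v,\delta)\subset D$.

### 3.3. The nodes

Put $\varepsilon=\delta/100$ and cut each edge into $\lceil6/\varepsilon\rceil$ equal parts. We call the vertices of the subdivided tree *nodes*, and denote their set by $\mathcal N$. Write $a\preceq b$ if $a$ is on the path from the root $o$ to $b$, ends included, and let $\operatorname{dep}(b)$ be the number of such $a$. With $k=2\lceil6/\varepsilon\rceil$, let $\mathcal N_a$ be the set of nodes at most $k$ steps from $a$.

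Let $y\in D$, and let $v$ be an end of an undivided edge with $|v-y|\le5$. By (H1), $|(I-\Pi_y)(v-y)|\le K/\tau$. Let $\nu$ be a unit vector of $\operatorname{Nor}(y)\cap M_y$, if there is one. Applying (H2) to $\Pi_y(v-y)+\delta\nu/2$ gives a point $w\in M$ within distance $K/\tau$ of $v+\delta\nu/2$. This point is in $D$, so (2.1) yields

$$\langle y-v,\nu\rangle\ge\delta/2-K/\tau\ge\delta/4.$$

Both inequalities pass to convex combinations of such vertices. We have thus obtained the following proposition.

**Proposition 1.**

*(a) Adjacent nodes are at distance at most $\varepsilon/2$, and each point of $D$ is within distance 1.1 of a node. The numbers $h=\max\operatorname{dep}(b)$ and $\log\#\mathcal N$ are moderate.*

*(b) $\#\mathcal N_a\le K$, and $|a-b|\le\delta$ implies $b\in\mathcal N_a$.*

*(c) If $y\in D$, $b\in\mathcal N$ and $|y-b|\le2$, then $|(I-\Pi_y)(y-b)|\le K/\tau$, and $\langle y-b,\nu\rangle\ge\delta/4$ for every unit vector $\nu\in\operatorname{Nor}(y)\cap M_y$.*

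## 4. Given $x$, how can the tree be made to slope towards $x$?

The slopes must depend smoothly on $x$, and only moderately many of them may differ from their default value. The difficulty is that exponentially many nodes can be almost nearest to $x$. We break these ties by random shifts, following Miller *et al* (2013).

Let the $r_b$, $b\in\mathcal N$, be independent exponential variables of mean $1/\mu$. Choose $\mu$ moderate and so large that $6/\mu\le\varepsilon^2$, and that all $r_b\le\varepsilon^2$ with probability at least $3/4$. Put

$$p_b(x)=|x-b|^2-r_b.$$

Call $b$ a *candidate* for $x$ if $p_b(x)\le\min_v p_v(x)+6/\mu$.

Fix $x$ and $j<\#\mathcal N$. Condition on the $(j+1)$th smallest of the values $p_b(x)$, and on which nodes lie below it. Since the exponential law has no memory, each of these $j$ nodes lies more than $7/\mu$ below that value with probability at least $e^{-7}$, independently of the others. So the probability that more than $j$ values are within $7/\mu$ of the minimum is at most $(1-e^{-7})^j$.

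The differences $p_b-p_v$ have moderate Lipschitz constants. We may therefore take a net of $\Omega$, with $\exp(P^c)$ points, which determines them to within $1/\mu$. A union bound over this net lets us fix the $r_b\le\varepsilon^2$ so that every $x\in\Omega$ has moderately many candidates. Each candidate satisfies

$$|x-b|^2\le\operatorname{dist}(x,\mathcal N)^2+2\varepsilon^2. \tag{4.1}$$

Now put

$$m_b^*(x)=\mu\Big(\min_{v\succeq b}p_v(x)-\min_{v}p_v(x)\Big).$$

Define $m_b$ in the same way with soft minima, whose common parameter is moderate and so large that $|m_b-m_b^*|\le1/(8h)$. Let $\theta$ be a smooth nonincreasing function, equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$, with $\theta(\frac52+s)=\frac12-\frac s4$ for $|s|\le\frac12$. Set

$$u_b(x)=\theta\big(m_b(x)-\operatorname{dep}(b)/h\big),\qquad \ell_x(b)=\sum_{v\preceq b}(1-2u_v(x)). \tag{4.2}$$

If no candidate is $\succeq b$, then $u_b=0$ near $x$. If a minimiser of $p_v(x)$ is $\succeq b$, then $u_b=1$ near $x$.

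When $|x-a|\le\delta/4$ for a node $a$, all candidates belong to $\mathcal N_a$, by (4.1) and proposition 1(b). For $v\notin\mathcal N_a$, either all nodes of the connected set $\mathcal N_a$ are $\succeq v$, or none is. So $u_v=1_{v\preceq a}$ near $x$.

It remains to look at the slopes. Put $g=1/(16h)$, and let $x\in D$ and $|b-x|>2$. If $b\ne o$ and $u_b(x)\le\frac12-g$, then $\ell_x$ is lower by at least $2g$ at the parent of $b$.

Otherwise the argument of $\theta$ in (4.2) is less than $\frac52+4g$. Then $m_b^*(x)<6$, so the node $v\succeq b$ minimising $p_v(x)$ is a candidate. By (4.1), $v\ne b$. The child $b'$ of $b$ leading to $v$ has $m^*_{b'}(x)=m^*_b(x)$, so its argument is at most

$$\tfrac52+4g+\tfrac1{4h}-\tfrac1h\le\tfrac52-4g.$$

Hence $u_{b'}(x)\ge\frac12+g$, and $\ell_x$ is lower by at least $2g$ at $b'$. This proves the following proposition.

**Proposition 2.**

*(a) Near each point of $\Omega$, all but moderately many $u_b$ vanish. The vector $u=(u_b)_{b\in\mathcal N}$ has moderate $C^3$ norm on $\Omega$.*

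*(b) If $a\in\mathcal N$, $|y-a|\le\delta/4$ and $v\notin\mathcal N_a$, then $u_v=1_{v\preceq a}$ near $y$.*

*(c) If $x\in D$ and $|b-x|>2$, some node $b'$ adjacent to $b$ has $\ell_x(b')\le\ell_x(b)-2g$.*

## 5. How to pass from the tree to the whole of $D$

### 5.1. A valley around the tree

Let $\chi$ be smooth with values in $[0,1]$, equal to 1 within distance $4\varepsilon$ of $\mathcal N$ and to 0 beyond distance $\delta/8$. Let $\omega_a\ge0$ be smooth and supported in $B(a,\delta/4)$, with $\sum_a\omega_a\le1$ and equality near the support of $\chi$. By proposition 1(b), these functions can be built from radial cut-offs with bounded overlap, so their derivatives are bounded by constants.

For $x,y\in\Omega$, define

$$q_b(y)=\exp\big(\Lambda(|y-b|^2-4\varepsilon^2)\big),$$

$$G_b(x,y)=q_b(y)+\chi(y)\ell_x(b)-2(1-\chi(y))\langle u(x),u(y)\rangle,$$

$$G(x,y)=\operatorname{smin}_\beta\{G_b(x,y)\}_{b\in\mathcal N},\qquad H(y)=\operatorname{smin}_\beta\{q_b(y)+\chi(y)\operatorname{dep}(b)\}_{b\in\mathcal N}.$$

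Thus $H$ is obtained from $G$ on replacing $u(x)$ by 0.

The parameters are chosen in the following order. First take a moderate $P_1\ge1/g$ which bounds the $C^2(\Omega)$ norms of $G_b(x,\cdot)-q_b$ and of $\chi\operatorname{dep}(b)$, as well as the sums $2\sum_{v\in\mathcal N_a}\|u_v\|_{C^2(\Omega)}$. None of these involves $\Lambda$ or $\beta$. Then set

$$\Lambda=\varepsilon^{-2}\log(PP_1),\qquad S_0=(PP_1)^{-3}. \tag{5.1}$$

It will be essential that $\Lambda\le K\log P$. Finally, take $\beta\ge28d\Lambda/S_0$ moderate and large enough for the deletion rule.

Call a node *active* at $y$ if its term is within $g$ of the minimum. Comparison with the nearest node shows that an active node satisfies $|y-b|\le3$ for $y\in\Omega$, and $|y-b|\le2$ for $y\in D$. In particular, $H$ has moderate $C^3$ norm on $\Omega$.

### 5.2. How does $G$ depend on $x$?

We have

$$G_b(x,y)+2\langle u(x),u(y)\rangle=q_b(y)+\chi(y)\Big(\operatorname{dep}(b)+2\sum_v u_v(x)\big(u_v(y)-1_{v\preceq b}\big)\Big).$$

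Let $|y-a|\le\delta/4$. A node $b\notin\mathcal N_a$ has $|y-b|>3\delta/4$, so it is inactive in both $G$ and $H$, by (5.1). For $b\in\mathcal N_a$, the terms $v\notin\mathcal N_a$ of the sum vanish, by proposition 2(b). Hence only the boundedly many numbers $s_a(x)=(u_v(x))_{v\in\mathcal N_a}$ matter.

Accordingly, put

$$H_a(s,y)=\operatorname{smin}_\beta\Big\{q_b(y)+\chi(y)\Big(\operatorname{dep}(b)+2\sum_{v\in\mathcal N_a}s_v\big(u_v(y)-1_{v\preceq b}\big)\Big)\Big\}_{b\in\mathcal N_a},$$

$$R(x,y)=\sum_a\omega_a(y)\big[H_a(s_a(x),y)-H_a(0,y)\big].$$

Outside the support of $\chi$, both $R$ and $G+2\langle u(x),u(y)\rangle-H$ vanish. The deletion rule therefore gives, together with two derivatives in $y$,

$$G(x,y)=H(y)-2\langle u(x),u(y)\rangle+R(x,y)+O(e^{-P}). \tag{5.2}$$

A squared distance is symmetric, so it will have to contain $R(y,x)$ as well. We are led to study

$$B(y)=G(x,y)+R(y,x).$$

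### 5.3. What does $B$ look like far from $x$?

Put $r_0=k\varepsilon+4$, and let $x,y\in D$ with $|x-y|\ge r_0$. Two cases can occur.

*(i) $\operatorname{dist}(y,\mathcal N)<3\varepsilon$.* Then $G_b=q_b+\ell_x(b)$ near $y$. If $|y-b|<\varepsilon$, take the node $b'$ given by proposition 2(c). It satisfies $|y-b'|\le3\varepsilon/2$, so $q_{b'}(y)<g$ and $G_{b'}<G_b-g$. Hence $b$ is not active.

Moreover, $R(\cdot,x)$ is constant near $y$. Indeed, if $\omega_a(x)\ne0$ and $a'$ is a node with $|y-a'|<3\varepsilon$, then $|a-a'|>k\varepsilon$. So $\mathcal N_a$ and $\mathcal N_{a'}$ are disjoint, and $s_a$ is constant near $y$ by proposition 2(b).

*(ii) $\operatorname{dist}(y,\mathcal N)\ge3\varepsilon$.* Then $|\nabla q_b(y)|\ge PP_1$ for all $b$, whereas the first two derivatives of $G_b-q_b$ are at most $P_1$.

The function $H_a(\cdot,x)$ is a soft minimum of affine functions of $s$. It is therefore concave, with partial derivatives at most 2 in absolute value. By the chain rule, $R(\cdot,x)$ has gradient at most $P_1$ and Hessian bounded *above* by $P_1I$.

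In both cases, active nodes satisfy $\varepsilon\le|y-b|\le2$. For these nodes, proposition 1(c) and the formula $\nabla q_b=2\Lambda q_b\,(y-b)$ give

$$\nabla^2q_b\le5\Lambda|\nabla q_b|I,\qquad|\Pi_y\nabla q_b|\ge0.9|\nabla q_b|,\qquad\langle\nabla q_b,\nu\rangle\ge\tfrac\delta8|\nabla q_b|,$$

where $\nu$ is any unit vector of $\operatorname{Nor}(y)\cap M_y$.

Delete the inactive nodes, let $\pi_b$ be the weights of the remaining ones, and put

$$S=\sum\pi_b|\nabla q_b(y)|\ge S_0.$$

By (2.4) and the discussion of the two cases,

$$\nabla B=\sum\pi_b\nabla q_b+O(S/P),\qquad\nabla^2B\le6\Lambda SI-\beta\,\mathrm{Cov},$$

where $\mathrm{Cov}$ is the covariance of the vectors $\nabla G_b$ under $\pi$.

Suppose that $|\Pi_y\nabla B|\le S/4$. The vectors $\Pi_y\nabla G_b$ then have mean length at least $0.9S-O(S/P)$, while their mean has length at most $S/4+O(S/P)$. So the trace of $\mathrm{Cov}$ on $M_y$ is at least $S^2/4$. Some unit vector $\xi\in M_y$ therefore has $\beta\,\mathrm{Cov}(\xi,\xi)\ge\beta S^2/4d\ge7\Lambda S$. We summarise.

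**Proposition 3.** *For $x,y\in D$ with $|x-y|\ge r_0$, there is $S\ge S_0$ such that, at $y$:*

*(a) $|\nabla B|\le2S$ and $\nabla^2B\le6\Lambda SI$;*

*(b) if $|\Pi_y\nabla B|\le S/4$, then $\nabla^2B(\xi,\xi)\le-S$ for some unit vector $\xi\in M_y$;*

*(c) $\langle\nabla B,\nu\rangle\ge\delta S/10$ for every unit vector $\nu\in\operatorname{Nor}(y)\cap M_y$.*

## 6. How to turn $B$ into a least-squares functional

### 6.1. Factorisation of $R$

The function $\omega_a(y)[H_a(s,y)-H_a(0,y)]$ involves boundedly many variables $s$. Its derivatives of order at most 3 in $y$, and of any fixed order in $s$, are moderate for bounded $s$.

Multiply it by a cut-off in $s$ equal to 1 on the unit cube and supported in $(-\pi,\pi)^{\mathcal N_a}$, and expand in a real Fourier series. Since the function vanishes at $s=0$, on the unit cube it equals

$$\sum_j c_{aj}(y)\,\big(e_j(s)-e_j(0)\big),$$

where $e_j$ runs over the sines and cosines and $|j|$ is the frequency. Put $m=4+\max_a\#\mathcal N_a$. Integration by parts gives $\|c_{aj}\|_{C^3(\Omega)}\le P^c(1+|j|)^{-2m}$.

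Define maps $\alpha$ and $\lambda$ into $\ell^2$ by

$$\alpha_{aj}(x)=(1+|j|)^{-m}\big(e_j(s_a(x))-e_j(0)\big),\qquad\lambda_{aj}(y)=(1+|j|)^mc_{aj}(y).$$

Near any point of $\Omega$, only moderately many indices $a$ contribute, by propositions 1(b) and 2(a). So $\alpha$ and $\lambda$ have moderate $C^3$ norms, and

$$R(x,y)=\langle\alpha(x),\lambda(y)\rangle,\qquad\langle\lambda(x),\lambda(y)\rangle=0\ \text{ if }|x-y|>\delta. \tag{6.1}$$

### 6.2. A map into Hilbert space

Put $\eta=S_0/P$. Choose $\vartheta>0$, with $1/\vartheta$ moderate, so that $\vartheta^2\langle\alpha(x),\alpha(\cdot)\rangle$ has $C^2$ norm at most $\eta$ for all $x\in\Omega$. Set

$$\Psi_0=\Big(u,\ \frac{\vartheta\alpha-\lambda/\vartheta}{\sqrt2}\Big),\qquad f_0(y)=H(y)-2\langle\Psi_0(x),\Psi_0(y)\rangle.$$

Expanding the scalar product gives

$$f_0(y)=H(y)-2\langle u(x),u(y)\rangle+R(x,y)+R(y,x)-\vartheta^2\langle\alpha(x),\alpha(y)\rangle-\vartheta^{-2}\langle\lambda(x),\lambda(y)\rangle.$$

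By (5.2) and (6.1) we have, together with two derivatives,

$$f_0=B+O(\eta)\qquad\text{for }|x-y|\ge r_0. \tag{6.2}$$

Near $x$ we know little about $f_0$, and we shall cover that region with a deep Gaussian well. Let $H_0=H-|\Psi_0|^2$. Let $P_2\ge1$ be a moderate bound, on $\Omega$, for $|\Psi_0'|^2$ and for the $C^2$ norms of $H$, $H_0$ and $f_0$. Put

$$t=200\Lambda,\qquad A=P^2P_2\,e^{tr_0^2}.$$

The number $A$ is moderate because $\Lambda\le K\log P$.

Let $\Gamma(y)\in L^2(\mathbb R^d)$ be the Gaussian centred at $y$, normalised so that $\langle\Gamma(x),\Gamma(y)\rangle=e^{-t|x-y|^2}$. Define

$$\Psi=\big(\Psi_0,\ \sqrt{A+H_0}\;\Gamma\big).$$

This map has moderate $C^3$ norm on $\Omega$. Since $\Gamma'^*\Gamma'=2tI$ and $\Gamma'^*\Gamma=0$,

$$|\Psi|^2=A+H\le2A,\qquad\Psi'^*\Psi'=2At\,\big(I+O(P^{-2})\big). \tag{6.3}$$

For fixed $x\in D$,

$$|\Psi(y)-\Psi(x)|^2=\text{constant}+f_0(y)+W(y),\qquad W=-e^Z,$$

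where

$$Z(y)=\log\Big(2\sqrt{(A+H_0(x))(A+H_0(y))}\Big)-t|x-y|^2.$$

In particular,

$$\nabla Z=-2t(y-x)+O(P^{-2}),\qquad\nabla^2Z=-2tI+O(P^{-2}),\qquad\nabla^2W=-e^Z\big(\nabla Z^{\otimes2}+\nabla^2Z\big). \tag{6.4}$$

### 6.3. Where can the stationary points be?

Let $f$ be any $C^2$ function whose first two derivatives on $\Omega$ are within $\eta$ of those of $f_0+W$. Put $r=|y-x|$ and $r_*=1/(4\sqrt t)$.

Since $A/\eta$ is moderate and $t\ge\log P$, there is a constant $r_1\ge r_0$, independent of $\tau$, such that the first two derivatives of $W$ are at most $\eta$ for $r\ge r_1$. We take $\tau$ much larger than $r_1/\delta$.

*The ball $r\le r_*$.* By (6.4), throughout this ball

$$\nabla^2f\ge2At\Big(\tfrac74e^{-1/16}-O(1/P)\Big)I\ge3At\,I,\qquad|\nabla f|\le2At. \tag{6.5}$$

If $y$ and $y'$ are stationary points in the ball, then (6.5) and (2.1) give

$$3At|y-y'|^2\le\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\le2At|y-y'|^2/\tau.$$

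Hence $y=y'$.

*The region $r_*\le r\le r_0$.* For $r\ge r_*$, write $\mathbf e=(y-x)/r$ and $w=2tre^Z$, so that $\nabla W=w(\mathbf e+O(1/P))$. By (H1), some vector of $\operatorname{Tan}(y)$ is within $r/2\tau$ of $-\mathbf e$. Consequently

$$y\text{ is not stationary if }r\le r_1\text{ and }|\nabla f-w\mathbf e|\le w/2. \tag{6.6}$$

In the present region $w\ge Ae^{-tr_0^2}=P^2P_2$, so (6.6) applies and there is no stationary point.

*The region $r_0\le r\le r_1$.* Let $S$ be given by proposition 3. By (6.2), the first two derivatives of $f$ are those of $B+W$ up to $O(S/P)$. Suppose that $y$ is stationary. Then (6.6) and proposition 3(a) force $w<8S$, and hence $|\nabla f|\le11S$.

For any unit vector $\nu\in\operatorname{Nor}(y)\cap M_y$, inequality (2.1) gives $\langle\mathbf e,\nu\rangle\ge-r/2\tau$. By proposition 3(c),

$$\langle\nabla f,\nu\rangle\ge\delta S/10-4Sr_1/\tau-O(S/P)>0.$$

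By (2.2), $y\notin\partial D$. Thus $\Pi_y\nabla f=0$, and we distinguish two cases.

- If $w\le S/8$, then $|\Pi_y\nabla B|\le S/4$. By (6.4), $\nabla^2W\le(2w/r)I\le(S/16)I$. The vector $\xi$ of proposition 3(b) therefore satisfies $\nabla^2f(\xi,\xi)\le-S/2$.
- If $w>S/8$, take $\xi=\Pi_y\mathbf e/|\Pi_y\mathbf e|$. By (H1), $\langle\xi,\mathbf e\rangle^2\ge3/4$. Then (6.4) gives $\nabla^2W(\xi,\xi)\le-t^2r^2e^Z\le-tw\le-25\Lambda S$. With proposition 3(a), we again find $\nabla^2f(\xi,\xi)\le-S/2$.

In both cases (2.3) holds, so $y$ is a strict saddle.

*The region $r\ge r_1$.* Here $W$ can be included in the error $O(S/P)$. Proposition 3(c) excludes stationary points on $\partial D$, and proposition 3(b) shows that the others are strict saddles.

Since $f$ attains its minimum on $D$, we have proved the following proposition.

**Proposition 4.** *Let $x\in D$, and let $f$ be a $C^2$ function whose first two derivatives on $\Omega$ are within $\eta$ of those of $|\Psi(\cdot)-\Psi(x)|^2$. Then $f$ has exactly one local minimum on $D$. It lies in the ball $B(x,r_*)$, on which $\nabla^2f\ge3At\,I$. All other stationary points are strict saddles.*

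### 6.4. How many data are needed?

We use the lemma of Johnson and Lindenstrauss (1984), in the form of Achlioptas (2003). Given $m\ge2$ vectors of $\mathbb R^q$ and $0<\kappa<1/2$, there is an $N\times q$ matrix with entries $\pm N^{-1/2}$, where $N\le K\kappa^{-2}\log m$, which changes each scalar product $\langle v,v'\rangle$ of these vectors by at most $\kappa|v||v'|$. The norm of this matrix is at most $\sqrt q$.

Let $1/\kappa$ be a sufficiently large moderate number. First project $\Psi$ on the span of its values and its first two partial derivatives at the points of a $\kappa$-net of $\Omega$. The dimension $q$ of this span has moderate logarithm.

Then apply the lemma to the values and first two partial derivatives of the projected map on a net of mesh $\kappa/\sqrt q$. The number of these vectors still has moderate logarithm, so $N$ is moderate.

By the $C^3$ bound on $\Psi$, the two operations change all scalar products between derivatives of order at most 2, taken at any two points of $\Omega$, by at most $\kappa P^{c_0}$. The exponent $c_0$ does not depend on $\kappa$. Finally, approximate the resulting map in $C^2(\Omega)$ by a polynomial, and divide by $\sqrt{2At}$. This defines $\psi$.

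Part (i) of theorem 1 follows from (6.3). For part (ii), write

$$2At\,|\psi(y)-\zeta|^2=2At\,|\psi(y)-\psi(x)|^2-4At\,\langle\zeta-\psi(x),\psi(y)\rangle+\text{constant}.$$

The first term is within $\eta/2$ of $|\Psi(y)-\Psi(x)|^2$ in $C^2(\Omega)$. The second has $C^2$ norm at most $\eta/2$ if $|\zeta-\psi(x)|<2\gamma$, where $1/\gamma$ is a sufficiently large moderate number. So proposition 4 applies.

Taking $\zeta=\psi(x)$ shows that $\psi$ is injective on $D$, and that $|\psi(y)-\psi(x)|^2\ge\frac34|y-x|^2$ on $B(x,r_*)$. For general $\zeta$, the minimiser satisfies $|\psi(\hat y)-\psi(x)|\le2|\zeta-\psi(x)|$. Hence $|\hat y-x|\le3|\zeta-\psi(x)|$. Returning to the original unit of length proves theorem 1. ∎

We turn to the corollary. The unit secant and tangent vectors of $\phi(C)$ form a relatively compact subset of $F$. So some orthogonal projection of finite rank keeps $\phi$ injective, with injective derivative.

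The projected map is a bi-Lipschitz $C^2$ embedding of a neighbourhood of $C$ in the manifold containing it. Such an embedding preserves (H1) and (H2), by Taylor's formula and compactness, and also (H3), all with other constants. Theorem 1 applies to the image of $C$, which proves the corollary. ∎

## 7. What does uniqueness of local minima imply about size and curvature?

Let $D$ satisfy the hypothesis of theorem 2. Nearest points are local minima, so $D$ has reach at least $\gamma$. In a closed set of reach at least $\gamma$, two points at distance $r<2\gamma$ are joined by a path of length at most $2\gamma\arcsin(r/2\gamma)$ (Boissonnat *et al* 2019, theorem 1). For $r\le\gamma$ this is at most $\pi\gamma/3$.

If $\operatorname{dist}(\zeta,D)<\gamma$, every closed ball centred at $\zeta$ meets $D$ in a connected set. Otherwise the intersection would split into two disjoint nonempty compact sets, each containing a local minimum.

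Let $x,y\in D$ with $r=|x-y|>\gamma$. Put $s=\gamma/2r$ and $\zeta=(1-s)x+sy$. The closed ball of centre $\zeta$ and radius $(1-s)r$ contains both $x$ and $y$. By connectedness, it contains a point $w\in D$ with $|w-y|=\gamma$. Then

$$(1-s)|w-x|^2+s\gamma^2-s(1-s)r^2=|w-\zeta|^2\le(1-s)^2r^2.$$

So $|w-x|^2\le r^2-\gamma^3/2r$, and therefore $|w-x|^3\le r^3-\gamma^3/2$.

After at most $2(\Delta/\gamma)^3$ such steps, we are within distance $\gamma$ of $x$. Hence

$$L\le\frac{\pi\gamma}3\big(2(\Delta/\gamma)^3+1\big)\le4\Delta^3/\gamma^2,$$

which proves theorem 2. ∎

We now show that the powers of $P$ in theorem 1 cannot be replaced by constants. Let $D\subset\mathbb R^N$ be a smooth closed orientable surface of genus $p\ge2$ satisfying the hypothesis of theorem 2. Its Gauss curvature is at least $-2/\gamma^2$, so the Gauss–Bonnet formula gives $p\le K\operatorname{area}(D)/\gamma^2$.

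By volume comparison, a geodesic disc of radius $r$ has area at most $K\gamma^2e^{\sqrt2r/\gamma}$. The surface is covered by one such disc of radius $L$. It is also covered by at most $(3\Delta/\gamma)^N$ discs of radius $\pi\gamma/3$, centred on a maximal $\gamma$-separated set. Therefore

$$\log p\le K(\Delta/\gamma)^3,\qquad\log p\le KN\log(3\Delta/\gamma). \tag{7.1}$$

On the other hand, let $p=2^j$. Glue copies of a fixed pair of pants along a binary tree with $p$ leaves, closing the root with a disc and each leaf with a one-holed torus. The resulting surface has genus $p$, diameter $O(j)$, and a bounded number of local models.

The usual embedding by cut-off charts uses $O(p)$ coordinates, of which boundedly many are nonzero near any point. Replace the coordinate vectors by almost orthogonal unit vectors of $\mathbb R^d$, with $d\le Kj$. This distorts chords and tangent vectors by a factor of at most 2, since they involve boundedly many coordinates.

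The resulting embedding has bounded second derivatives, and points at geodesic distance $r$ have chord at least $\min(1,r)/K$. Its image is thus $(\tau,1)$-regular with $\tau\ge1/K$ and $L\le Kj$. So $P\le K\log p$, and (7.1) gives our last proposition.

**Proposition 5.** *There are $(\tau,1)$-regular closed surfaces, with $P=2+d+L/\tau$ arbitrarily large, such that every smooth re-embedding in $\mathbb R^N$ satisfying the hypothesis of theorem 2 has*

$$\Delta/\gamma\ge P^{1/3}/K,\qquad N\ge\frac{P}{K\log(3\Delta/\gamma)},$$

*where $K$ is an absolute constant.*

## 8. Conclusion

For a regular attainable set, neither size nor topology prevents the uniqueness of all local minima, once an almost isometric change of the data is allowed. The size × curvature product then measures a cost. A polynomial bound on it and on the number of data gives uniqueness in polynomial dimension, at an inverse polynomial noise level. Conversely, uniqueness at such a level forces a polynomial bound on the size × curvature of the transformed set.

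The exponent in theorem 1 is large and depends on $\varrho$, so the bound deteriorates for sharp corners, including those of cubes of high dimension. The construction explores the whole attainable set, and controls neither the degree of $\psi$ nor the cost of evaluating it. We leave open the best exponent, and the question of which models admit a map $\psi$ that is cheap to compute.
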